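\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Fmin}{F_{\min}}
\newcommand{\Fmax}{F_{\max}}
\newcommand{\DD}{\mathrm{DD}}
\newcommand{\QV}{\mathrm{QV}}

\title{Dynamic Fees for L2s Under Unknown Demand:\\ The Reserve a Vault Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Layer 2 (L2) blockchain can pay its posting costs from a \emph{vault} and raise its fee when the vault runs low. If users respond to fees, this feedback can reduce revenue and empty the vault. We ask how large a reserve prevents this when demand is unknown.

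Costs are arbitrary, exogenous, and at most $c$ per interval. Fees lie in a range of logarithmic width $L$. Volume is any time-varying, nonincreasing function of current and past fees. We assume that some fee schedule could pay the costs from a fraction $\theta<1$ of its revenue and a reserve $b$, while lowering its log-fee by at most $v$ per unit of cost. The rule knows these parameters but not the schedule.

If $v(b+c)\le\theta-1-\ln\theta$, an explicit rule keeps the vault solvent forever and never charges more than any such schedule. If $vb>\theta-1-\ln\theta$ and the fee range is not too narrow, no reserve suffices for any deterministic rule. Below the threshold, we determine the minimal reserve of deterministic rules, including its leading constant, for small $c/b$ and large $L$. It is linear in $L$, whereas proportional and leaky-integrator rules need a reserve exponential in $L$. For large $L$ and an explicit range of reserves, our rule also attains the least possible relative fee movement to within a factor $1/\theta$.
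\end{abstract}

\section{Introduction}

When Pavloff and Oshitani \cite{po} replayed seven months of Ethereum prices through their vault controllers, an Arbitrum-style rule charged up to $215$ times the break-even fee. The most aggressive setting of their optimal rule reached $296$ times. These fees refilled the vault because the replay held charged volume fixed. Their evaluation relaxes the other three assumptions of their analysis, but price-sensitive demand is left open, as is the size of the vault.

Price-sensitive demand can reverse the sign of the feedback. For example, suppose that posting costs $1$ ETH per interval and that a fee $F\in[0,4]$ collects $F(4-F)/3$ ETH. Every fee between $1$ and $3$ covers the cost. If a shortfall pushes the fee above $3$, the vault loses money, the controller raises the fee, and the loss grows. This is a \emph{death spiral}. A designer who knew the revenue curve could cap the fee at $2$. But the curve is unknown, it moves, and users who leave may not return.

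We study vault fees without a parametric model of costs or demand. The only restriction on users is that raising a fee never increases present or future volume. Since no rule can rescue an L2 that has no profitable fee, we ask for solvency whenever some \emph{viable schedule} exists. Such a schedule may be chosen with full knowledge of the future. It must cover costs using a fraction $\theta$ of its revenue and a reserve $b$, and it may lower its log-fee by at most $v$ per unit of cost. Rules are deterministic and know $\theta$, $b$, $v$, and a bound $c$ on the cost of one interval. We write $L=\ln(\Fmax/\Fmin)$ for the width of the fee range.

Within this model we answer three questions.
\begin{itemize}
\item \textbf{Can a rule stay solvent without knowing demand?} Yes, if $v(b+c)\le\theta-1-\ln\theta$. It can then also charge no more than any viable schedule, in every interval (Theorem~\ref{thm:upper}). If $vb>\theta-1-\ln\theta$ and $L>2\ln(1/\theta)+vc$, every rule can be made to lose money forever (Theorem~\ref{thm:lower}).

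\item \textbf{How large must the vault be?} Below the threshold, as $c/b\to0$ and $L\to\infty$, the minimal reserve is
\[
 (1+o(1))\,\frac{bL}{\ell-vb},\qquad\text{where $\ell$ is the largest root of }\ \theta(e^\ell-1)=\ell-vb .
\]
The lower bound holds even when users react only to the current fee. The proportional and leaky-integrator rules of \cite{po} need at least $\theta b(\theta e^L-2)/4$, whatever their gains (Proposition~\ref{prop:linear}).

\item \textbf{How much smoothness does a larger vault buy?} For $v>0$ and large $L$, a reserve of about $BL$ forces a worst-case mean squared log-fee change of at least about $vc^2/B$ (Theorem~\ref{thm:qv}). Our rule is within a factor $1/\theta$ of this bound on an explicit range of $B$. Under a further condition on $B$, a simple rule with fee memory removes that factor (Theorem~\ref{thm:memory}).
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their use and their limits. The appendices contain the full proofs.

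\section{Related Work}\label{sec:related}

\paragraph{L2 Fee Mechanisms.}
The vault model is due to Pavloff and Oshitani \cite{po}. They find the optimal trade-off between squared vault error and squared fee changes under fixed demand, a known mean cost, unpredictable cost deviations, and unrestricted fees. Wang et al.\ \cite{wang} allow fee-sensitive demand and prove convergence to a budget-balancing fee under stochastic assumptions. Their demand is linear, and their update is projected onto the rising part of the revenue curve. Our rule is not told where that part lies, and it need not exist.

Angeris et al.\ \cite{angeris} and Berger et al.\ \cite{berger} give adversarial guarantees for fees that regulate resource usage. Usage falls when the fee rises, so the direction of the correction is known. Revenue has no such property. The exponential term in Theorem~\ref{thm:memory} is the backlog formula of those mechanisms, applied to the vault.

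\paragraph{Pricing with Unknown Demand.}
Kleinberg and Leighton \cite{kl} show that adversarial posted pricing has regret $\tilde\Theta(T^{2/3})$ over $T$ rounds. Our reserve lower bound borrows the idea of making all tested prices look equally good. Paes Leme et al.\ \cite{moving} track a single drifting valuation. Bernasconi et al.\ \cite{bwrk} study budgets that can be replenished, but require a known action that loses nothing. An L2 that must keep posting has no such action. When the environment remembers past actions, sublinear policy regret is impossible in general \cite{adt}. We can allow unbounded memory because it acts monotonically and because the goal is to cover observed costs.

\paragraph{Queues, Reserves, and Regulated Prices.}
A vault shortfall behaves like a queue whose service rate depends on the fee. Wijewardena et al.\ \cite{wan} study a close stochastic analogue, in which a transmitter picks a rate under i.i.d.\ conditions with slack $\varepsilon$. For known $\varepsilon$, they place the optimal expected time-average queue between $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$. Huang et al.\ \cite{huang} stabilize adversarial queues in expectation, assuming that a slowly changing reference policy does. Our benchmark combines that kind of assumption with the burst allowance of Cruz \cite{cruz}. Our bounds hold on every trajectory, allow demand to depend on past fees, and match in the leading constant.

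Our rule evaluates candidate fees at past volumes, as the regulator of Vogelsang and Finsinger does \cite{vf}. It takes a maximum over past windows, as online speed scaling does \cite{bkp}. Losses logarithmic in a price range are familiar from one-way trading \cite{owt}.

\section{System Model}\label{sec:model}

\subsection{Vault Dynamics and Demand}

\paragraph{Posting intervals.}
In interval $\tau=0,1,\dots$, the L2 sets a fee $F_\tau\in[\Fmin,\Fmax]$, where $0<\Fmin<\Fmax$. It then observes a charged volume $\Lambda_\tau\ge0$ and a posting cost $C_\tau\ge0$. As in \cite{po}, the balance starts at the target $V_0=V^*$ and follows
\[
 V_{\tau+1}=V_\tau+R_\tau-C_\tau,\qquad R_\tau:=F_\tau\Lambda_\tau .
\]
We write $C[s,t)=\sum_{s\le\tau<t}C_\tau$, and likewise $R[s,t)$. A \emph{rule} chooses each fee as a deterministic function of earlier costs and volumes.

\paragraph{Demand.}
Volume may depend on the whole fee history:
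\[
 \Lambda_\tau=D_\tau(F_0,\dots,F_\tau).
\]
An \emph{environment} is a sequence $(C_\tau,D_\tau)_{\tau\ge0}$, fixed in advance and hidden from the rule. Demand is \emph{memoryless} if each $D_\tau$ depends only on $F_\tau$.

\subsection{Performance Metrics}

\begin{definition}[Drawdown and fee movement]
The \emph{drawdown} and the \emph{relative quadratic variation} of a trajectory are
\[
 \DD:=\sup_{s\le t}\,(V_s-V_t),\qquad
 \QV:=\limsup_{T\to\infty}\frac1T\sum_{\tau=1}^{T}\Bigl(\ln\frac{F_\tau}{F_{\tau-1}}\Bigr)^2 .
\]
\end{definition}

A vault with $V^*\ge\DD$ never becomes negative. The worst-case drawdown of \cite{po}, which is measured from the target and normalized, is at most $\DD/V^*$. Unlike \cite{po}, we measure fee changes in relative terms, because there is no single break-even fee to set the scale.

\subsection{Control Objective and Benchmark}

Fix $\theta\in(0,1)$, $b>0$, $c>0$, and $v\ge0$. A \emph{schedule} is a sequence $f_0,f_1,\dots$ in $[\Fmin,\Fmax]$. It is judged at the volumes that it would itself attract, $\Lambda^f_\tau:=D_\tau(f_0,\dots,f_\tau)$.

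\begin{definition}[Viability]
A schedule $f$ is \emph{viable} if
\begin{align}
 C[s,t)-\theta\sum_{s\le\tau<t}f_\tau\Lambda^f_\tau&\le b &&\text{for all }s\le t,\label{eq:V1}\\
 f_{\tau+1}&\ge e^{-vC_\tau}f_\tau &&\text{for all }\tau.\label{eq:V2}
\end{align}
\end{definition}

Condition \eqref{eq:V1} says that the schedule would survive on a reserve $b$ after giving up a share $1-\theta$ of its revenue. Condition \eqref{eq:V2} limits how fast it cuts its fee. Increases are unrestricted, and constant schedules satisfy \eqref{eq:V2} for every $v$.

An environment is \emph{admissible} if it satisfies three assumptions.
\begin{description}
\item[(B1) Bounded costs.] Each $C_\tau$ lies in $[0,c]$ and does not depend on the fees.
\item[(B2) Monotone demand.] Each $D_\tau$ is nonincreasing in each argument.
\item[(B3) Viability.] At least one schedule is viable.
\end{description}
Costs may be persistent or spiky. Revenue curves may have many peaks and may change in every interval. Assumption (B2) allows gradual churn and permanent departures.

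A rule \emph{has reserve $Z$} if $\DD\le Z$ in every admissible environment. It is \emph{solvent} if it has some finite reserve. Let $Z^{\mathrm{opt}}$ be the infimum of the reserves of all rules. Throughout, we write
\[
 L:=\ln\frac{\Fmax}{\Fmin},\qquad \beta:=b+c,\qquad h(u):=u-1-\ln u .
\]

\section{Solvency and Optimality}\label{sec:theory}

\subsection{Overcharging and Linear Feedback}

When users can leave permanently, a rule cannot afford to test a high fee.

\begin{observation}[A solvent rule never overcharges]\label{obs:below}
In every admissible environment, a solvent rule satisfies $F_t\le f_t$ for every viable schedule $f$ and every $t$.
\end{observation}

\begin{proof}
Suppose that $F_t>f_t$. Change the environment from interval $t$ onward. Each cost is $c$, and each volume is $c/(\theta f_t)$ if the fee in interval $t$ was at most $f_t$, and zero otherwise. This demand is monotone. The schedule that follows $f$ up to $t$ and then stays constant is viable. The rule still chooses $F_t$, and it never collects revenue again.
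\end{proof}

The proof uses only the viability of the initial segment $f_0,\dots,f_t$ against the intervals before $t$.

Linear feedback can meet this requirement only with a very small gain. The proportional (P) and leaky-integrator rules of \cite{po}, including their optimal rule, have the form
\begin{equation}\label{eq:linear}
 F_\tau=\pi F_{\tau-1}+(1-\pi)\bigl(F^\circ+K(V^*-V_\tau)\bigr),
 \qquad \pi\in[0,1),\ K>0,\ F^\circ\in\mathbb R .
\end{equation}
We clip each fee to $[\Fmin,\Fmax]$ and carry the clipped value forward.

\begin{proposition}[Linear rules]\label{prop:linear}
If the rule \eqref{eq:linear} has reserve $Z$, then $Z\ge\theta b(\theta e^L-2)/4$. A proportional-integral (PI) rule with positive integral gain, updated in every interval, is not solvent.
\end{proposition}

The gain must be small enough to be safe near $\Fmin$, and the same gain must then carry the fee to the order of $\Fmax$. Appendix~\ref{app:linear} gives the proof.

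\subsection{The Minimal Reserve}

\paragraph{The window rule.}
Suppose that the rule has so far stayed below a viable schedule $f$. The observed volumes are then upper bounds on the volumes of $f$. With \eqref{eq:V1} and \eqref{eq:V2}, they show that $f_t$ is at least
\begin{equation}\label{eq:G}
 G_t:=\max_{0\le s<t}\ \frac{\bigl(C[s,t)-b\bigr)^+}{\theta\sum_{s\le\tau<t}e^{vC[\tau,t)}\Lambda_\tau}.
\end{equation}
Here $0/0=0$, and a positive number divided by zero is $\infty$. Thus $G_t$ is an average cost per unit over the least favorable past window, after an allowance $b$.

The \emph{window rule} moves toward $G_t$ at a limited speed. It has one free parameter $\ell>v\beta$, which sets the upward speed $w:=(e^\ell-1)/\beta-v>0$. It starts at $F_0=\Fmin$ and continues with
\begin{equation}\label{eq:window}
 F_{t+1}=\min\Bigl\{e^{wC_t}F_t,\ \max\bigl\{\Fmin,\ e^{-vC_t}F_t,\ G_{t+1}\bigr\}\Bigr\}.
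\end{equation}
A value above $\Fmax$ would be clipped. Part (i) below shows that this never happens in an admissible environment.

\begin{theorem}[Guarantee of the window rule]\label{thm:upper}
Suppose that $v\beta\le h(\theta)$. Choose $\ell>0$ with
\begin{equation}\label{eq:ell}
 \theta(e^\ell-1)\le\ell-v\beta,
\end{equation}
and put $B:=\beta/(\ell-v\beta)$. In every admissible environment, the window rule satisfies:
\begin{enumerate}
\item[(i)] $F_t\le f_t$ for every viable schedule $f$ and every $t$;
\item[(ii)] $\DD\le B(L+\ell)$;
\item[(iii)] $-vC_t\le\ln(F_{t+1}/F_t)\le C_t/(\theta B)$ for every $t$, and $\QV\le vc^2/(\theta B)$.
\end{enumerate}
\end{theorem}

The concave function $\ell-\theta(e^\ell-1)$ has maximum $h(\theta)$, attained at $\ell=\ln(1/\theta)$. So \eqref{eq:ell} has a solution exactly when $v\beta\le h(\theta)$.

\begin{proof}[Proof idea]
Consider all fee paths that fall at the maximal speed $v$, and record the deficit that each would have run at the observed volumes. The rule overtakes a path once that deficit exceeds $b$. We integrate the deficits over the paths lying within a factor $e^\ell$ above the current fee. Costs raise this integral, revenue lowers it, and overtaking removes about $b$ per unit of log-fee. Convexity of the deficit in the fee controls the periods in which the speed limit binds. See Appendix~\ref{app:upper}.
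\end{proof}

For $r>0$ with $vr\le h(\theta)$, let $\ell(r)$ be the largest root of $\theta(e^\ell-1)=\ell-vr$, and define
\[
 B(r):=\frac{r}{\ell(r)-vr}.
\]

\begin{theorem}[Lower bound on the reserve]\label{thm:lower}
Consider any deterministic rule.
\begin{enumerate}
\item[(i)] If $vb<h(\theta)$, some admissible environment with memoryless demand gives
\[
 V_0-V_t\ge B(b)\bigl(L-2\ell(b)-vc\bigr)\quad\text{for some }t .
\]
\item[(ii)] If $vb>h(\theta)$ and $L>2\ln(1/\theta)+vc$, some admissible environment with memoryless demand makes the vault lose the same positive amount in every interval.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
Whatever fee the rule chooses, the environment returns the same revenue, which is below cost. It remains to fit a viable schedule to these observations. A schedule loses money only while its fee lies in a narrow band above the rule's fee. An averaging argument finds a way to descend through that band at a loss of at most $b$. See Appendix~\ref{app:lower}.
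\end{proof}

\paragraph{The two bounds meet.}
When $v\beta\le h(\theta)$, the two theorems give
\begin{equation}\label{eq:main}
 B(b)\bigl(L-2\ell(b)-vc\bigr)\ \le\ Z^{\mathrm{opt}}\ \le\ B(b+c)\bigl(L+\ell(b+c)\bigr).
\end{equation}
For fixed $\theta$ and fixed $vb<h(\theta)$, the ratio of the two sides tends to one as $c/b\to0$ and $L\to\infty$. The lower bound uses memoryless demand and lets the rule overcharge. To leading order, therefore, protection against permanent departures and the promise never to overcharge require no extra reserve.

\paragraph{Solvency is lost abruptly.}
Let $m=1-\theta$ be the margin. For small $m$, the threshold is $vb\approx m^2/2$, and $B(b)\approx b/(2m)$ at $v=0$. As $vb$ rises to the threshold, $B(b)$ rises only to $b/m$. Beyond the threshold, the required reserve is infinite.

\subsection{The Reserve--Smoothness Frontier}

Lowering $\ell$ within \eqref{eq:ell} raises $B$ and lowers the bound on fee movement. The next theorem shows that no rule makes a substantially better exchange.

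\begin{theorem}[Lower bound on fee movement]\label{thm:qv}
Fix $\theta$, $b$, $c$, $v>0$, and $B>0$, and let $L\to\infty$. Every deterministic rule with reserve at most $(1+o(1))BL$ has an admissible environment in which
\[
 \QV\ge(1-o(1))\,vc^2\max\Bigl\{\frac1B,\ \frac{\theta v}{1-\theta}\Bigr\}.
\]
\end{theorem}

\begin{proof}[Proof idea]
The viable fee repeatedly jumps to $\Fmax$ and descends to $\Fmin$. The reserve limits how long the rule can take to climb. Observation~\ref{obs:below} limits how long it can take to descend. See Appendix~\ref{app:qv}.
\end{proof}

For every $B$ allowed by \eqref{eq:ell}, the window rule is therefore asymptotically within a factor $1/\theta$ of the least possible $\QV$. These values form an interval that begins at $B(\beta)$. As $v\beta\to0$, its other end is asymptotic to $(1-\theta)/(\theta v)$. That is the point at which the lower bound stops decreasing.

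\paragraph{Fee memory attains the constant.}
A simpler rule needs only the costs, the previous fee, and the current drawdown $z_t:=\max_{s\le t}V_s-V_t$. Given $B>0$, put $p:=1/(1+vB)$ and $d:=\ln(p/\theta)$. The \emph{memory rule} starts at $F_0=\Fmin$ and sets
\begin{equation}\label{eq:memory}
 F_{t+1}=\max\bigl\{\Fmin,\ e^{-vC_t}F_t,\ \Fmin\,e^{z_{t+1}/B-d}\bigr\}.
\end{equation}
Like the leaky integrator of \cite{po}, it keeps a fraction of the previous fee and responds to the vault. The response is now exponential, and the two terms are combined by a maximum.

\begin{theorem}[Guarantee of the memory rule]\label{thm:memory}
Suppose that $\beta\le pBd$. In every admissible environment, the memory rule never exceeds a viable schedule, and
\[
 \DD\le B(L+d),\qquad \QV\le vc^2/B .
\]
\end{theorem}

The proof is in Appendix~\ref{app:memory}. For $v>0$ and these values of $B$, Theorems~\ref{thm:qv} and~\ref{thm:memory} determine the frontier between reserve $Z$ and worst-case fee movement as $L\to\infty$:
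\[
 Z\cdot\QV=(1+o(1))\,vc^2L .
\]
The simpler rule covers fewer cases. For a small margin $m$, its condition requires roughly $v\beta\le m^2/4$, which is half of the solvable range. At $v=0$ it requires $B\ge\beta/\ln(1/\theta)$, about twice $B(\beta)$.

\subsection{Benchmark Comparison}

Table~\ref{tab:compare} evaluates the bounds for a thousandfold fee range.

\begin{table}[ht]
\centering\small
\caption{Reserves for $v=0$ and $\Fmax/\Fmin=1000$. Lower bounds are multiples of $b$, and upper bounds are multiples of $b+c$. The entries come from the theorems; they are not simulation results.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}lrrrr@{}}
\toprule
$\theta$ & Every rule & Window rule & Memory rule & P and leaky integrator\\
\midrule
$0.9$ & $\ge31.3$ & $\le34.4$ & $\le66.6$ & $\ge202$\\
$0.8$ & $\ge14.0$ & $\le17.1$ & $\le32.0$ & $\ge159$\\
$0.5$ & $\ge3.4$ & $\le6.5$ & $\le11.0$ & $\ge62$\\
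\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\paragraph{Design guidance.}
An operator can keep an existing controller and use the window rule as a moving cap. Run \eqref{eq:window} on the realized volumes, with $\ell$ as in Theorem~\ref{thm:upper}, and fix a guard level $V^\circ\le V_0$. While $V_t\ge V^\circ$, charge any fee between $\Fmin$ and the cap. While $V_t<V^\circ$, charge the cap. Both lemmas of Appendix~\ref{app:upper} apply to the cap. Applying them to each stay below the guard level gives
\[
 V_t\ge V^\circ-c-B(L+\ell)
\]
in every admissible environment. The existing controller remains free to return surpluses to users.

\paragraph{Several vaults.}
Suppose that several resources have their own fees and vaults, and that every volume is nonincreasing in all current and past fees. Suppose also that one joint schedule is viable for every vault. Then separate copies of the window rule satisfy Theorem~\ref{thm:upper} with respect to every such joint schedule, and the bounds do not depend on the number of resources. The induction in Lemma~\ref{lem:compare} runs for all coordinates at once, and Lemma~\ref{lem:account} concerns one vault at a time.

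\paragraph{Random costs.}
A guarantee for $T$ intervals needs viability only over those intervals. Suppose that costs are independent, lie in $[0,c]$, and have mean at most $\mu$. Suppose that a constant fee $f$ has $\theta f\Lambda^f_\tau\ge\mu+\varepsilon$ throughout, with $\varepsilon>0$. Hoeffding's maximal inequality and a union bound over $s$ show that \eqref{eq:V1} fails before $T$ with probability at most $Te^{-8\varepsilon b/c^2}$. Hence $b=c^2\ln(T/\delta)/(8\varepsilon)$ suffices with probability $1-\delta$.

\paragraph{No margin.}
The lemmas of Appendix~\ref{app:upper} also hold for $\theta=1$. Take $v=0$ and $\ell=\sqrt{2\beta L/(cT)}$. Since $\ell/(e^\ell-1)\ge1-\ell/2$, the drawdown over $T$ intervals is at most $\sqrt{2\beta LcT}+\beta$. Matching the revenue of the best fixed price, by comparison, has regret of order $T^{2/3}$ \cite{kl}.

\paragraph{Limitations and open problems.}
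Assumption (B2) excludes users who postpone transactions, because a high fee then raises later volume. Assumption (B1) excludes costs that grow with volume and costs chosen by a strategic poster. If the operator picks parameters for which no schedule is viable, the theorems give no guarantee. We bound shortfalls but not surpluses, and we have not tested the rules on historical data.

The lower bounds concern deterministic rules. Randomization may help when demand is memoryless. Proposition~\ref{prop:linear} and Theorem~\ref{thm:qv} rely on Observation~\ref{obs:below}, and hence on the possibility of permanent departures. The exact frontier outside the range of Theorem~\ref{thm:memory} remains open.

\section{Conclusion}

Under (B1)--(B3), a vault can be kept solvent without knowing the demand curve, provided that some viable fee does not fall too quickly. The threshold is $vb=\theta-1-\ln\theta$, up to the cost of one interval and for a sufficiently wide fee range. Below it, \eqref{eq:main} gives the reserve that a deterministic rule needs. The window rule attains this reserve to leading order by charging only what past costs and volumes prove necessary. Its speed limit then trades additional reserve for smoother fees.

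\begin{thebibliography}{99}\small
\bibitem{angeris} G.~Angeris, T.~Diamandis, and C.~Moallemi. Multidimensional blockchain fees are (essentially) optimal. arXiv:2402.08661, 2024.
\bibitem{adt} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.
\bibitem{bkp} N.~Bansal, T.~Kimbrel, and K.~Pruhs. Speed scaling to manage energy and temperature. \emph{Journal of the ACM}, 54(1), 2007.
\bibitem{berger} B.~Berger, E.~W. Felten, and R.~Fritsch. The economic security of exponential EIP-1559. arXiv:2610.10333, 2026.
\bibitem{bwrk} M.~Bernasconi, M.~Castiglioni, A.~Celli, and F.~Fusco. Bandits with replenishable knapsacks: the best of both worlds. arXiv:2306.08470, 2023.
\bibitem{cruz} R.~L. Cruz. A calculus for network delay, part I: network elements in isolation. \emph{IEEE Transactions on Information Theory}, 37(1), 1991.
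\bibitem{owt} R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica}, 30(1), 2001.
\bibitem{huang} J.~Huang, L.~Golubchik, and L.~Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745, 2023.
\bibitem{kl} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.
\bibitem{moving} R.~Paes Leme, B.~Sivan, Y.~Teng, and P.~Worah. Learning to price against a moving target. arXiv:2106.04689, 2021.
\bibitem{po} U.~Pavloff and L.~Oshitani. Optimal dynamic fees for L2s: a vault approach. arXiv:2611.20838, 2026.
\bibitem{vf} I.~Vogelsang and J.~Finsinger. A regulatory adjustment process for optimal pricing by multiproduct monopoly firms. \emph{Bell Journal of Economics}, 10(1), 1979.
\bibitem{wang} S.~Wang, D.~Crapis, and C.~C. Moallemi. A framework for combined transaction posting and pricing for Layer 2 blockchains. arXiv:2505.19556, 2025.
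\bibitem{wan} M.~Wijewardena, K.~Asgari, and M.~J. Neely. Bandit-based rate adaptation for a single-server queue. arXiv:2512.12016, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this appendix, $F_t$ denotes the value of the recursion \eqref{eq:window} without clipping at $\Fmax$. We write $R_t=F_t\Lambda_t$ and $E:=e^\ell-1$, so that $w+v=E/\beta$.

\begin{lemma}[Comparison]\label{lem:compare}
Assume (B2), and suppose that the fee charged in each interval $\tau$ is at most $F_\tau$. Then $F_t\le f_t$ for every viable $f$ and every $t$.
\end{lemma}

\begin{proof}
We have $F_0=\Fmin\le f_0$. Suppose that the claim holds before $t$. By (B2), $\Lambda^f_\tau\le\Lambda_\tau$ for $\tau<t$. By \eqref{eq:V2}, $f_\tau\le e^{vC[\tau,t)}f_t$. Thus \eqref{eq:V1} gives, for every $s<t$,
\[
 C[s,t)-b\le\theta f_t\sum_{s\le\tau<t}e^{vC[\tau,t)}\Lambda_\tau .
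\]
Hence $G_t\le f_t$. Also $\Fmin\le f_t$, and $e^{-vC_{t-1}}F_{t-1}\le e^{-vC_{t-1}}f_{t-1}\le f_t$. Every term in the maximum in \eqref{eq:window} is therefore at most $f_t$.
\end{proof}

\begin{lemma}[Accounting]\label{lem:account}
For any costs in $[0,c]$, any nonnegative volumes, and any $s\le t$,
\[
 (\ell-v\beta)\,C[s,t)\le\theta E\,R[s,t)+\beta\Bigl(\ln\frac{F_t}{F_s}+\ell\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Moving coordinates.} Put $x_\tau:=\ln(F_\tau/\Fmin)+vC[0,\tau)$. By \eqref{eq:window}, $x_\tau$ is nondecreasing. For $a\in\mathbb R$, consider the falling path with fees $\Fmin e^{a-vC[0,\tau)}=F_\tau e^{a-x_\tau}$. Its deficit at the observed volumes is
\[
 Y_\tau(a):=\max_{0\le j\le\tau}\ \sum_{j\le i<\tau}\bigl(C_i-\theta e^{a-x_i}R_i\bigr).
\]
The function $Y_\tau$ is nonnegative, continuous, and nonincreasing, and
\begin{equation}\label{eq:Yrec}
 Y_{\tau+1}(a)=\bigl(Y_\tau(a)+C_\tau-\theta e^{a-x_\tau}R_\tau\bigr)^+ .
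\end{equation}
It is a maximum of finitely many functions $\alpha-\sigma e^a$ with $\sigma\ge0$. Evaluating the piece that is active at $a$ at the point $a+\ell$ shows that, for all but finitely many $a$,
\begin{equation}\label{eq:convex}
 Y_\tau(a)-Y_\tau(a+\ell)\le-E\,Y_\tau'(a).
\end{equation}

Let $\omega_\tau:=(Y_\tau(x_\tau)-b)^+$. Since $e^{x_\tau-x_i}R_i=F_\tau e^{vC[i,\tau)}\Lambda_i$, definition \eqref{eq:G} shows that $\omega_{\tau+1}>0$ exactly when $F_{\tau+1}<G_{\tau+1}$. In that case the speed limit in \eqref{eq:window} binds. Hence
\begin{equation}\label{eq:full}
 \omega_{\tau+1}>0\quad\Longrightarrow\quad\beta(x_{\tau+1}-x_\tau)=E\,C_\tau .
\end{equation}

\emph{One interval.} Define
\[
 \Psi_\tau:=\int_{x_\tau}^{x_\tau+\ell}Y_\tau(a)\,da-E\omega_\tau,
 \qquad
 \eta_\tau:=\ell C_\tau-\theta E R_\tau-\beta(x_{\tau+1}-x_\tau).
\]
We claim that $\eta_\tau\le\Psi_{\tau+1}-\Psi_\tau$. Write $Y=Y_{\tau+1}$. By \eqref{eq:Yrec},
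\[
 \int_{x_\tau}^{x_\tau+\ell}\bigl(Y(a)-Y_\tau(a)\bigr)\,da\ge\ell C_\tau-\theta E R_\tau .
\]
Moving the range of integration from $[x_\tau,x_\tau+\ell]$ to $[x_{\tau+1},x_{\tau+1}+\ell]$ lowers the integral of $Y$ by
\[
 I:=\int_{x_\tau}^{x_{\tau+1}}\bigl(Y(a)-Y(a+\ell)\bigr)\,da .
\]
It therefore suffices to prove
\begin{equation}\label{eq:I}
 I\le E(\omega_\tau-\omega_{\tau+1})+\beta(x_{\tau+1}-x_\tau).
\end{equation}
Note that \eqref{eq:Yrec} gives $Y(x_\tau)\le b+\omega_\tau+C_\tau$.

If $\omega_{\tau+1}>0$, then $Y(x_{\tau+1})=b+\omega_{\tau+1}$. By \eqref{eq:convex},
\[
 I\le E\bigl(Y(x_\tau)-Y(x_{\tau+1})\bigr)\le E(\omega_\tau-\omega_{\tau+1})+EC_\tau ,
\]
and \eqref{eq:full} gives \eqref{eq:I}.

If $\omega_{\tau+1}=0$, split the range of $I$ according to whether $Y(a)>\beta$. The points with $Y(a)>\beta$ form an initial segment. By \eqref{eq:convex}, they contribute at most $E(Y(x_\tau)-\beta)^+\le E\omega_\tau$. At the other points the integrand is at most $\beta$, because $Y\ge0$. This again gives \eqref{eq:I}.

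\emph{Summation.} Since $Y_\tau$ is nonincreasing and $E\ge\ell$,
\[
 \Psi_\tau\le\ell(b+\omega_\tau)-E\omega_\tau\le\ell b .
\]
Also $\Psi_\tau\ge0$ whenever $\omega_\tau=0$. We always have $\eta_\tau\le\ell c$, and \eqref{eq:full} gives $\eta_\tau\le0$ whenever $\omega_{\tau+1}>0$.

Let $r$ be the first index in $[s,t]$ with $\omega_r=0$. If there is none, then $\eta_\tau\le0$ for all $s\le\tau<t$. Otherwise, among the terms with $s\le\tau<r$, only the last can be positive, so they sum to at most $\ell c$. The terms with $r\le\tau<t$ sum to at most $\Psi_t-\Psi_r\le\ell b$. In either case $\sum_{s\le\tau<t}\eta_\tau\le\ell\beta$. Substituting $x_t-x_s=\ln(F_t/F_s)+vC[s,t)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:compare} gives (i), and in particular $F_t\le\Fmax$. By \eqref{eq:ell} and Lemma~\ref{lem:account},
\[
 (\ell-v\beta)\bigl(C[s,t)-R[s,t)\bigr)\le\beta(L+\ell),
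\]
which is (ii).

Condition \eqref{eq:ell} also gives $w\le E/\beta\le1/(\theta B)$, so the bounds on single steps in (iii) follow from \eqref{eq:window}. Each $\Delta_\tau:=\ln(F_{\tau+1}/F_\tau)$ lies in $[-vc,wc]$. Expanding $(\Delta_\tau+vc)(wc-\Delta_\tau)\ge0$ gives
\begin{equation}\label{eq:square}
 \Delta_\tau^2\le vwc^2+(w-v)c\,\Delta_\tau .
\end{equation}
The partial sums of $\Delta_\tau$ are at most $L$ in absolute value. Hence $\QV\le vwc^2\le vc^2/(\theta B)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose $u\in(0,\theta)$ and $\sigma\ge0$ with
\begin{equation}\label{eq:usigma}
 h(u)\le(v+\sigma)b .
\end{equation}
Put $\lambda:=\ln(1/u)$ and $m_\tau:=\lambda+vc+\sigma c\tau$. Let $N\le\infty$ be the number of indices $\tau\ge0$ with $m_\tau\le L-\lambda$. We construct an admissible, memoryless environment in which the rule loses $c(1-u/\theta)$ in each of the first $N$ intervals.

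\paragraph{What the rule observes.}
For $\tau<N$, give the rule the cost $c$ and the volume $\Lambda_\tau:=uc/(\theta F_\tau)$. After that, all costs and volumes are zero. The rule is deterministic, so this fixes its entire fee sequence. Write $\xi_\tau:=\ln(F_\tau/\Fmin)\in[0,L]$.

\paragraph{Demand curves.}
We will choose levels $y_\tau\in[0,L]$ for $\tau<N$, with $y_{\tau+1}\ge y_\tau-vc$. The schedule is $f_\tau=\Fmin e^{y_\tau}$, held constant afterward, so it satisfies \eqref{eq:V2}. For $\tau<N$ define
\[
 D_\tau(F):=
 \begin{cases}
 \Lambda_\tau+\beta/(\theta\Fmin)&\text{if }F\le f_\tau<F_\tau,\\
 \Lambda_\tau&\text{otherwise.}
 \end{cases}
\]
Here $F_\tau$ and $f_\tau$ are fixed numbers. These curves are nonincreasing and reproduce the rule's observations.

Call $c-\theta f_\tau D_\tau(f_\tau)$ the schedule's \emph{loss} in interval $\tau$. Let $q_0=0$, and let $q_{\tau+1}$ be the positive part of $q_\tau$ plus this loss. Condition \eqref{eq:V1} says that $q_\tau\le b$ for all $\tau$. There are two kinds of interval.
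\begin{itemize}
\item If $y_\tau<\xi_\tau$, the loss is at most $c-\beta=-b$. Such an interval resets any $q_\tau\le b$ to zero.
\item If $y_\tau\ge\xi_\tau$, the loss is $c(1-ue^{y_\tau-\xi_\tau})\le c\,\kappa(y_\tau-\xi_\tau)$, where $\kappa(g):=1-ue^g$ on $[0,\lambda]$ and $\kappa:=0$ elsewhere.
\end{itemize}
Note that $\kappa\ge0$ and $\int\kappa=h(u)$. There is no positive loss when $y_\tau\ge\xi_\tau+\lambda$.

\paragraph{Building the schedule.}
Call $s$ a \emph{checkpoint} if the levels before $s$ have been chosen, $q_\tau\le b$ for $\tau\le s$, $q_s=0$, and either $s=0$ or $y_{s-1}\le m_s$. At a checkpoint, any $y_s\in[m_s,L]$ respects the speed limit. Time $0$ is a checkpoint. We show that from a checkpoint $s<N$ we can either finish or reach a later checkpoint.

If $\xi_\tau\le m_\tau$ for all $s\le\tau<N$, set $y_\tau=L$ at these times. Then $y_\tau\ge\xi_\tau+\lambda$, and we are done.

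Otherwise, let $t\in[s,N)$ be the first time with $\xi_t>m_t$. In particular,
\begin{equation}\label{eq:low}
 \xi_\tau\le m_\tau\le L-\lambda\qquad(s\le\tau<t).
\end{equation}
Consider the lines
\[
 g_\tau=\alpha-vc(\tau-s),\qquad \alpha\in\bigl[m_s,\ m_s+(v+\sigma)c(t-s)\bigr].
\]
The integral of $\sum_{s\le\tau<t}c\,\kappa(g_\tau-\xi_\tau)$ over all real $\alpha$ equals $c(t-s)h(u)$. By \eqref{eq:usigma}, some $\alpha$ in the stated range therefore has
\begin{equation}\label{eq:goodline}
 \sum_{s\le\tau<t}c\,\kappa(g_\tau-\xi_\tau)\le b .
\end{equation}
This also holds when $t=s$, since the sum is empty. Fix such a line. It satisfies $g_t\le m_t<\xi_t$.

Let $r$ be the first time in $[s,t]$ at which $g_r<\xi_r$ or $g_r<vc$. The line starts above $vc$ and falls by $vc$ per step, so $g_\tau\ge0$ on $[s,r]$.

\emph{Case 1: $g_r<\xi_r$.} Set $y_\tau=\min\{g_\tau,L\}$ on $[s,r]$. Before $r$, an interval with $y_\tau=L$ has no positive loss, by \eqref{eq:low}. The positive losses before $r$ thus total at most $b$, by \eqref{eq:goodline}. Interval $r$ resets $q$ to zero. Finally, $y_r\le m_r$: if $r<t$ then $g_r<\xi_r\le m_r$, and if $r=t$ then $g_t\le m_t$. So $r+1$ is a checkpoint.

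\emph{Case 2: $\xi_r\le g_r<vc$.} Then $r<t$, and $g_\tau\ge\xi_\tau$ throughout $[s,r]$. Set $y_\tau=\min\{g_\tau+\lambda,L\}$ on $[s,r]$. By \eqref{eq:low}, $y_\tau\ge\xi_\tau+\lambda$, so $q$ stays zero. Also $y_r<\lambda+vc\le m_r$. Again $r+1$ is a checkpoint.

In both cases $y_s\ge m_s$, and the levels fall by at most $vc$ per step. Induction gives a viable schedule, including when $N=\infty$.

\paragraph{Choosing the parameters.}
For (i), write $\ell=\ell(b)$. We may assume $L\ge2\ell+vc$, since otherwise $t=0$ proves the claim. Because $vb<h(\theta)$, we have $\ell>\ln(1/\theta)$. Take $u=e^{-\ell}<\theta$ and $\sigma=h(u)/b-v$. The function $h$ decreases on $(0,1)$, so $\sigma>0$. Then $Nc\ge(L-2\ell-vc)/\sigma$. The equation for $\ell$ gives $u/\theta=(1-u)/(\ell-vb)$, and hence
\[
 1-\frac u\theta=\frac{h(u)-vb}{\ell-vb}=\sigma B(b).
\]
Therefore $V_0-V_N=Nc(1-u/\theta)\ge B(b)(L-2\ell-vc)$.

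For (ii), take $\sigma=0$, and take $u<\theta$ so close to $\theta$ that $h(u)\le vb$ and $2\lambda+vc\le L$. Then $N=\infty$. \qed

\section{Proof of Theorem~\ref{thm:qv}}\label{app:qv}

Let the rule have reserve $Z$. Put $L':=L-\ln(L/\theta)$ and $k:=\lceil L/(vc)\rceil$, with $L$ large enough that $L>1$ and $L'>0$. We build a schedule $f$ satisfying \eqref{eq:V2}, and set $C_\tau=c$ and $D_\tau\equiv c/(\theta f_\tau)$. Then \eqref{eq:V1} holds with zero on the left. Observation~\ref{obs:below}, applied to each initial segment, gives $F_\tau\le f_\tau$ throughout the construction.

The schedule consists of cycles. A cycle begins at a time $s$ with $f_s=\Fmin$, so $F_s=\Fmin$. Set $f_\tau=\Fmax$ from time $s+1$ through the first time $s+n$ at which $F_{s+n}\ge\Fmin e^{L'}$. In each of the $n-1$ intervals strictly between $s$ and $s+n$, revenue is less than $(c/\theta)e^{L'-L}=c/L$. So $n$ is finite, and
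\[
 (n-1)\,c\,(1-1/L)\le Z .
\]
Next set $f_{s+n+j}=\max\{\Fmin,e^{-vcj}\Fmax\}$ for $1\le j\le k$. The next cycle begins at $s+n+k$.

In this cycle, the rule's log-fee rises by at least $L'$ in $n$ steps and falls by at least $L'$ in $k$ steps. By the Cauchy--Schwarz inequality, its squared changes sum to at least $L'^2(1/n+1/k)$. Let $\bar n$ be the mean of $n$ over the first $J$ cycles. By convexity of $1/n$, the mean squared change over these cycles is at least
\[
 \frac{L'^2(1/\bar n+1/k)}{\bar n+k}=\frac{L'^2}{\bar nk}.
\]

In each of the other $k+1$ intervals of a cycle, the vault gains at most $c(1-\theta)/\theta$, because $F_\tau\le f_\tau$. Its total loss over $J$ cycles is at most $Z$. Combining the two bounds on the rise times gives
\[
 (\bar n-1)\,c\,(1-1/L)\le\min\Bigl\{Z,\ \frac{(k+1)c(1-\theta)}{\theta}+\frac ZJ\Bigr\}.
\]
Let $J\to\infty$, and put $Z':=\min\{Z,(k+1)c(1-\theta)/\theta\}$. We obtain
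\[
 \QV\ge\frac{L'^2}{k}\Bigl(1+\frac{Z'}{c(1-1/L)}\Bigr)^{-1}.
\]
As $L\to\infty$, we have $L'\sim L$, $k\sim L/(vc)$, and $Z'\le(1+o(1))L\min\{B,(1-\theta)/(\theta v)\}$. The theorem follows. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

The hypothesis implies $d>0$. Let $P_\tau:=\Fmin e^{z_\tau/B-d}$, so that $F_\tau\ge P_\tau$ for all $\tau$. Note that $z_0=0$ and $z_{\tau+1}=(z_\tau+C_\tau-R_\tau)^+$.

Fix a viable $f$, and suppose that $t$ is the first time at which \eqref{eq:memory} exceeds $f_t$. The first two terms of the maximum are at most $f_t$, so $P_t>f_t$. Put $g_\tau:=\ln(f_\tau/P_\tau)$. Then $g_t<0$, while $g_\tau\ge d$ whenever $z_\tau=0$. Let $s<t$ be the last time with $g_s\ge d$.

For $s<\tau\le t$ we have $z_\tau>0$, so $z_t-z_s=C[s,t)-R[s,t)$. For $s<\tau<t$ we have $F_\tau\ge P_\tau>e^{-d}f_\tau=\theta f_\tau/p$, and $\Lambda_\tau\ge\Lambda_\tau^f$ by (B2). Condition \eqref{eq:V1} on $[s+1,t)$ therefore gives
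\[
 pR[s,t)\ge C[s+1,t)-b\ge C[s,t)-\beta .
\]
Using \eqref{eq:V2} and $v+1/B=1/(pB)$, we find
\[
 d<g_s-g_t\le vC[s,t)+\frac{z_t-z_s}{B}=\frac{C[s,t)-pR[s,t)}{pB}\le\frac{\beta}{pB}\le d .
\]
This is a contradiction, so the rule never exceeds $f$.

In particular $P_\tau\le\Fmax$, so $\DD=\sup_\tau z_\tau\le B(L+d)$. Finally, $P_{\tau+1}\le e^{C_\tau/B}P_\tau\le e^{C_\tau/B}F_\tau$. Each log-fee change thus lies in $[-vc,c/B]$, and \eqref{eq:square} with $w=1/B$ gives $\QV\le vc^2/B$. \qed

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

For the first claim we may assume $\theta e^L>2$. Write $A_\tau:=F^\circ+K(V^*-V_\tau)$. Call an interval \emph{idle} if its cost and volume are zero. During idle intervals $A_\tau$ is constant, and the clipped update \eqref{eq:linear} is a contraction. The fee therefore converges to $A_\tau$ clipped to the fee range. We use three environments in which volume does not depend on fees.

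First, let all intervals be idle. The constant schedule $\Fmin$ is viable. Observation~\ref{obs:below} gives $F_0=\Fmin$ and $F^\circ\le\Fmin$.

Second, put $f:=2\Fmin/\theta<\Fmax$, and use cost $c$ and volume $c/(\theta f)$. If $A_\tau\le\Fmin$ for all $\tau$, the fee stays at $\Fmin$ and the vault loses $c/2$ per interval forever. So $A_t>\Fmin$ for some $t$. From that time, use costs totaling $b$ with zero volume, followed by idle intervals. The constant schedule $f$ remains viable, and $A_\tau$ settles above $\Fmin+Kb$. Observation~\ref{obs:below} forces $\Fmin+Kb\le f$. Hence $K\le2\Fmin/(\theta b)$.

Third, use cost $c$ and volume $c/(\theta\Fmax)$, so that the constant schedule $\Fmax$ is viable. If $A_\tau\le\theta\Fmax/2$ for all $\tau$, the fee never exceeds $\theta\Fmax/2$, and the vault loses at least $c/2$ per interval forever. So at some time $\theta\Fmax/2<A_\tau\le\Fmin+KZ$. With the bound on $K$, this gives $Z\ge\theta b(\theta e^L-2)/4$.

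For PI, begin with costs totaling $b$ and zero volume, and continue with idle intervals. The constant schedule $\Fmin$ is viable. The shortfall stays at $b$, so the integral term eventually lifts the fee above $\Fmin$. By Observation~\ref{obs:below}, the rule is not solvent. \qed

\end{document}
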